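# Optimal excitatory receptor arrays for mixtures of rare, weakly correlated ligands

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $N_r$ two-state receptors transmits $N_r$ bits about an odor only if its receptors are balanced and independent. Receptors that can only be excited often cannot be both. We determine the resulting loss for odors with about $s$ ligands, which have arbitrary concentration distributions and occur either independently or with weak positive correlations generated by a Gaussian field. Suppose that $N_r$ and $s$ grow in proportion and that the squared ligand frequencies sum to $o(1)$. The maximal information over all excitatory arrays, linear or not, is then $N_r-(\beta-1-\ln\beta)/(2\ln 2)+o(1)$ bits, where $\beta$ is the value of an explicit convex program. Sparse binary sensitivities attain this maximum. For independent ligands in this limit, the loss sets in at $N_r=s/\ln 2$, optimal arrays beyond this point must use all-or-none responses, and binary matrices with independent entries come within half a bit of the optimum. The main tool is a sharp form of Harris's correlation inequality, which holds at every finite size.

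---

Animals represent an odor by the joint activity of many receptor types, each of which responds to several ligands [1]. Such a code is most informative when all activity patterns are used equally often. For a single neuron, this requirement is Laughlin's principle [2].

Zwicker, Murugan, and Brenner [3] asked what the principle demands of an array. They identified two goals, balanced activity and vanishing correlations, and observed that the goals may conflict. They weighed the two with a second-order expansion of the entropy, optimized within two ensembles of random matrices, and compared the results with numerical searches. This leaves the underlying problem open. How much information can the best array transmit, and what does that array look like?

Later work has answered parts of this question. Numerical optimization of graded receptors yields sparse sensitivity matrices [4], and receptor abundances have been optimized in a linear Gaussian model [5]. Rigorous results come from group testing, whose tests are receptors with binary sensitivities. For uniformly random mixtures of $s\ll N_l$ out of $N_l$ ligands, they give the leading term $\min\{N_r,\,s\log_2(N_l/s)\}$ of the information [6, 7]. Entropy losses caused by shared items have been bounded for binary tests when $s$ is proportional to $N_l$ [8]. These results neither determine the cost of the conflict nor compare binary sensitivities with other receptors at the scale of that cost.

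We here solve the problem for excitatory receptors in the limit of large mixtures of rare ligands. We allow every receptor to be an arbitrary increasing function of the concentrations. For $N_r$ proportional to $s$, we find the following.

1. The maximal information is given, up to $o(1)$ bits, by a convex program in the frequencies and the weak positive correlations of the ligands. The solution of the program specifies an optimal binary array.
2. For independent ligands, all patterns can be made asymptotically equally likely precisely when the capacity of the array does not exceed one nat per ligand present.
3. For independent ligands above this threshold, all-or-none responses are necessary for optimality.

We first introduce the model and the formula for the maximal information. We then present the correlation inequality behind it and discuss the structure of optimal arrays. All proofs are given in the Supplemental Information (SI).

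## I. Results

An odor is a vector $\boldsymbol c\in[0,\infty)^{N_l}$ of concentrations, and an array maps it to a pattern $\boldsymbol a\in\{0,1\}^{N_r}$. We call the array *excitatory* if every $a_n$ is a nondecreasing measurable function of $\boldsymbol c$. This class includes the linear receptors of Ref. [3],

$$a_n=\mathbf 1\Big[\sum_i S_{ni}c_i\ge 1\Big],\qquad S_{ni}\ge0, \tag{1}$$

as well as receptors with saturation or synergy between ligands. In a *binary* array, $a_n=1$ exactly when some ligand with $\hat S_{ni}=1$ is present. This is the limit of Eq. 1 when $S$ is a large multiple of the zero-one matrix $\hat S$.

Each ligand has an arbitrary distribution function $G_i$ on $[0,\infty)$ with $G_i(0)=e^{-r_i}$. We call $r_i\in(0,\infty)$ its *rate* and set $s=\sum_i r_i$. Correlations are generated by a Gaussian vector $\boldsymbol z$ with covariance matrix $\Gamma$ and means chosen such that $\mathbb E e^{z_i}=1$. Given $\boldsymbol z$, the concentrations are independent, and we assume

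$$P(c_i\le t\mid \boldsymbol z)=G_i(t)^{\exp z_i},\qquad 0\le\Gamma_{ij}\le \frac{\kappa}{s}, \tag{2}$$

where $\kappa$ is a fixed constant. Independent ligands correspond to $\Gamma=0$.

For rare ligands and large $s$, the frequencies are $p_i\approx r_i$ and the covariances of occurrence are $p_{ij}\approx p_ip_j\Gamma_{ij}$. The mixture size then has mean close to $s$, and correlations can raise its variance by a factor of up to about $1+\kappa$.

The transmitted information $I$ is the entropy of $\boldsymbol a$ in bits. We also use the loss in nats, $\Delta=(N_r-I)\ln2$.

### A. Maximal information

Let $\Theta$ be the convex, piecewise linear function on $[0,\infty)$ that interpolates $k(k-1)$ at the integers. We define

$$\beta=1+\frac1{N_r}\min\Big\{\sum_i r_i\Theta(d_i)+\sum_{i,j}r_ir_j\Gamma_{ij}d_id_j\;:\;d_i\ge0,\ \sum_i r_id_i=N_r\ln2\Big\}. \tag{3}$$

We also set $g(x)=\frac12(x-1-\ln x)$ for $x\ge1$ and $g(x)=0$ for $x<1$.

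A minimizer $\boldsymbol d^*$ specifies a random binary array. Independently for each ligand, round $d_i^*$ to a neighboring integer, at random and preserving the mean. Then connect the ligand to that many receptors, drawn uniformly with replacement. When all $d_i^*$ equal the same integer, this is a Bloom filter [9], known in group testing as the design with near-constant column weight [10].

**Theorem 1.** *Let the odors obey Eq. 2.*

*(i) For all $N_r$ and all rates, every excitatory array satisfies*

$$\Delta\ge g(\beta)-C\beta/\sqrt s,$$

*where $C$ depends only on $\kappa$.*

*(ii) Let $N_r,s\to\infty$ with*

$$e^{3(1+\kappa)N_r/s}\sum_i r_i^2\to0. \tag{4}$$

*Then the random binary array above has mean loss $g(\beta)+o(\beta)$. Hence the supremum of $I$, over all excitatory arrays or over those of Eq. 1, is*

$$I^*=N_r-\frac{\beta-1-\ln\beta}{2\ln2}+o(\beta). \tag{5}$$

The number $\beta$ is of order $1+N_r/s$. For $N_r=O(s)$, the error in Eq. 5 is therefore $o(1)$ bits for the entire array, and Eq. 4 reduces to $\sum_i r_i^2\to0$. For equally frequent ligands, this condition reads $N_l\gg s^2$.

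Eq. 3 minimizes the variance of the total input to the array at a fixed mean. Ligands that are positively correlated with many others are thus connected to fewer receptors. The concentration distributions do not enter.

*Independent ligands.* For $\Gamma=0$, convexity shows that equal values $d_i^*=D$ are optimal, so that

$$\beta=1+\frac{\Theta(D)}{D}\ln2,\qquad D=\frac{N_r\ln2}{s}. \tag{6}$$

Under Eq. 4, the minimal loss tends to zero for $D\le1$ and to a positive limit for every fixed $D>1$. For $D\to\infty$, it is asymptotic to $N_r\ln2/(2s)$ bits.

When covariances are spread evenly over the receptor pairs, the expansion used in Ref. [3] gives a loss of $(\beta-1)^2/4$ nats. This is the first Taylor term of $g$. The true cost grows only linearly in $\beta$.

### B. Least correlated receptors

The difficulty in Theorem 1 is to rule out every nonlinear design. The silence of an excitatory receptor is a decreasing event, and Harris's inequality states that decreasing events of independent variables are nonnegatively correlated [11]. Quantitative versions bound the covariance in terms of influences [12, 13]. For rare independent ligands, the averaged bound of Ref. [13] leads to $D\ln2$ in place of $\beta$, which misses the transition at $D=1$. We use the following comparison instead.

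**Theorem 2.** *Let $b_1,b_2,\ldots$ be finitely many independent bits with $P(b_i=0)=e^{-r_i}$. There is a measure space $\mathcal X$, divided into parts $\mathcal X_i$ of measure $|\mathcal X_i|=r_i$, and a set $A(F)\subseteq\mathcal X$ for every nonempty decreasing event $F$, such that*

$$P(F)=e^{-|A(F)|}, \tag{7}$$

$$P(F_1\cap\dots\cap F_k)\ge e^{-|A(F_1)\cup\dots\cup A(F_k)|}\quad\text{for all } F_1,\dots,F_k, \tag{8}$$

$$|A(F)\cap\mathcal X_i|\le r_i\Big(1-\frac{P(F\mid b_i=1)}{P(F)}\Big). \tag{9}$$

To interpret the theorem, regard the points of a Poisson process on $\mathcal X$ as an odor made of infinitely rare ligands. A binary receptor tuned to the set $A(F)$ is silent with probability $P(F)$, and such receptors attain equality in Eq. 8.

Every excitatory array on independent bits is thus matched by a binary array on this space with the same total rate, the same mean activities, and no larger covariance for any pair. Ref. [3] reduced the design of binary receptors to choosing sets of given weight with little overlap. Theorem 2 shows that a problem of this form constrains all excitatory receptors.

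The proof combines a sequential monotone coupling with the chain rule for relative entropy. Related arguments appear in the transport proof of the four functions theorem [14] and in Gilmer's work on union-closed families [15].

### C. Properties of optimal arrays

*All-or-none responses.* Theorem 1 shows that binary sensitivities suffice. To a large extent, they are also necessary. We call ligand $i$ *$\varepsilon$-decisive* for receptor $n$ if $P(a_n=1\mid c_i>0)\ge1-\varepsilon$.

**Theorem 3.** *Let $\Gamma=0$, $s\to\infty$, $\max_i r_i\to0$, and $1\le D=O(1)$. Consider any excitatory arrays with $\Delta\le g(\beta)+o(1)$. There is a sequence $\varepsilon\to0$ with the following properties.*

*(i) All ligands outside a set of total rate $o(s)$ are $\varepsilon$-decisive for at least $\lfloor D\rfloor$ receptors.*

*(ii) The binary array formed by the $\varepsilon$-decisive pairs differs from the given array in an expected fraction of at most $\frac12(1-\lfloor D\rfloor/D)+o(1)$ of its outputs.*

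For integer $D$, every such array is therefore binary up to a vanishing fraction of its responses. This holds however broadly the concentrations are distributed.

*Random sensitivity matrices.* Ref. [3] proposed binary matrices with independent entries as nearly optimal arrays. We can now measure their distance from the optimum.

**Corollary 4.** *Let $\Gamma=0$ and $N_r,s\to\infty$, with $N_r=O(s)$ and $\sum_i r_i^2\to0$. Binary matrices with independent entries of mean $1-2^{-1/s}$ have mean loss $g(1+D\ln2)+o(1)$. Their mean information is at least $I^*-\frac12-o(1)$ bits. The constant $\frac12$ is the best one valid for all $D$.*

*Multiple output levels.* The threshold $D=1$ says that the capacity of the array, in nats, equals $s$. In this form, it also holds for graded receptors.

**Theorem 5.** *Let $\Gamma=0$ and $s\to\infty$. Consider nondecreasing receptors with a fixed number $L\ge2$ of output levels, and set $\Delta=N_r\ln L-I\ln2$. If $\Delta\to0$, then $\limsup N_r\ln L/s\le1$. Conversely, if $N_r\ln L\le s$ and $\sum_ir_i^2\to0$, there are such arrays with $\Delta\to0$.*

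### D. Arrays of natural size

The table evaluates the limiting formulas for independent ligands with $s=100$ and the receptor numbers quoted in Ref. [3].

| | $N_r$ | $D$ | Minimal loss (bits) | Loss with independent entries (bits) |
|---|---|---|---|---|
| Flies | 52 | 0.36 | 0 | 0.02 |
| Humans | 300 | 2.08 | 0.14 | 0.40 |
| Mice | 1000 | 6.93 | 1.79 | 2.20 |

These values are illustrations only, since Eq. 4 requires far more ligands than the few thousand cited in Ref. [3].

## II. Discussion

For large mixtures of rare ligands with weak positive correlations, the conflict between balance and decorrelation has a single source. Fluctuations of the total input move all excitatory receptors together. The variance of the number of active receptors then exceeds its binomial value by at least the factor $\beta$, and this one collective mode accounts for the entire unavoidable loss. Neither nonlinear interactions nor tuning to concentrations can reduce it.

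The upper bound on the information also applies to noisy receptors, provided that the noise is independent of the odor and the array is excitatory for each realization of the noise. The mutual information is then at most the entropy of $\boldsymbol a$ given the noise, to which Theorem 1(i) applies.

Theorem 3 is a rigorous counterpart, for two-state receptors and independent ligands, of the sparsity found numerically in Ref. [4]. It also suggests a limit of information maximization as an explanation. When ligand identities are sufficiently diverse, an optimal array need not measure concentrations at all.

Several questions remain open. For $N_l\lesssim s^2$, the bound of Theorem 1(i) holds, but we do not claim that it is attained. Theorem 3 does not describe the responses associated with the fractional part of $D$. Inhibitory receptors and negative or strong correlations between ligands lie outside our analysis.

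---

# Supplemental Information

We write $N=N_r$, $D=N\ln2/s$, $\gamma=1+N/s$, and $r_i(\boldsymbol z)=r_ie^{z_i}$. Entropies are in nats. We denote relative entropy by $\mathrm{KL}$, and by $\mathrm{kl}(q\|p)$ for two Bernoulli distributions. The loss $\Delta$ is the relative entropy of $\boldsymbol a$ with respect to the uniform distribution. Constants $C$ may depend on $\kappa$ and may change from line to line.

## S1. Correlations of decreasing events

We prove Theorem 2. Let $p_i=1-e^{-r_i}$, and let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. For every $F$, we use these same variables to generate a sample $Y^F$ of $P(\cdot\mid F)$:

$$q_i^F=P\big(b_i=1\mid F,\ b_{<i}=Y^F_{<i}\big),\qquad Y_i^F=\mathbf 1[U_i<q_i^F].$$

Here $q_i^F$ is a function of $U_{<i}$, and $q_i^F\le p_i$ because $F$ is decreasing.

On $[0,p_i]$, the function $q\mapsto\mathrm{kl}(q\|p_i)$ is convex and decreases from $r_i$ to $0$. The cost $\ell_i^F=\mathrm{kl}(q_i^F\|p_i)$ of step $i$ thus obeys

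$$0\le\ell_i^F\le r_i(1-q_i^F/p_i). \tag{S1}$$

Let $\mathcal X_i$ be the set of triples $(\boldsymbol U,i,h)$ with $0\le h\le r_i$, equipped with Lebesgue measure. Define

$$A(F)=\{(\boldsymbol U,i,h):h<\ell_i^F(\boldsymbol U)\}.$$

The chain rule gives

$$|A(F)|=\sum_i\mathbb E\ell_i^F=\mathrm{KL}\big(P(\cdot\mid F)\,\|\,P\big)=-\ln P(F),$$

which is Eq. 7. Averaging Eq. S1 gives Eq. 9, because $\mathbb Eq_i^F/p_i=P(F\mid b_i=1)/P(F)$.

For Eq. 8, let $Y$ be the coordinatewise minimum of $Y^{F_1},\dots,Y^{F_k}$. It lies in every $F_n$, since these events are decreasing. Moreover, $Y_i=\mathbf 1[U_i<q_i]$ with $q_i=\min_nq_i^{F_n}$. As $Y_{<i}$ is a function of $U_{<i}$, we have $P(Y_i=1\mid Y_{<i})=\mathbb E[q_i\mid Y_{<i}]$.

A distribution supported on an event $E$ has relative entropy at least $-\ln P(E)$. The chain rule and convexity therefore yield

$$-\ln P\Big(\bigcap_nF_n\Big)\le\sum_i\mathbb E\,\mathrm{kl}\big(\mathbb E[q_i\mid Y_{<i}]\,\big\|\,p_i\big)\le\sum_i\mathbb E\,\mathrm{kl}(q_i\|p_i)=\sum_i\mathbb E\max_n\ell_i^{F_n}.$$

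The last sum equals $|\bigcup_nA(F_n)|$. ∎

## S2. Upper bound on the information

We prove Theorem 1(i).

### A. Properties of the convex program

With $m_i=r_id_i$, the objective in Eq. 3 reads

$$Q(\boldsymbol m)=\sum_ir_i\Theta(m_i/r_i)+\boldsymbol m^{T}\Gamma\boldsymbol m.$$

Let $Q^*(t)$ be its minimum over $\boldsymbol m\ge0$ with $\sum_im_i=t$, so that $\beta=1+Q^*(N\ln2)/N$. The function $Q^*$ is convex and nondecreasing. Since $d(d-1)\le\Theta(d)\le d^2$, Jensen's inequality and the choice $m_i=tr_i/s$ give

$$t^2/s-t\le Q^*(t)\le(1+\kappa)t^2/s.$$

Consequently,

$$(1-\ln2)\gamma\le\beta\le1+(1+\kappa)N/s. \tag{S2}$$

By convexity, the slope of $Q^*$ on $[0,N\ln2]$ is at most $Q^*(2N\ln2)/(N\ln2)\le C\beta$.

### B. Reduction to binary mixtures

Write $c_i=G_i^{-1}(\omega_i)$, where, given $\boldsymbol z$, the $\omega_i\in(0,1)$ are independent with $P(\omega_i\le x\mid\boldsymbol z)=x^{\exp z_i}$. Choose a grid in $[0,1]$ that contains $e^{-r_i}$, and replace $\omega_i$ by the midpoint of its cell.

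The vector $\boldsymbol\omega$ has a density, and a monotone function on a cube is continuous almost everywhere. The probability that this replacement changes $\boldsymbol a$ thus vanishes with the mesh. It suffices to prove the bound for the discretized odors.

All cells below $e^{-r_i}$ give $c_i=0$, so we merge them. Let $e^{-r_i}=x_0<\dots<x_J=1$ be the remaining grid points. Given $\boldsymbol z$, take independent bits $b_{il}$ with rates $r_{il}e^{z_i}$, where $r_{il}=\ln(x_l/x_{l-1})$. The cell index has the same distribution as the largest $l$ with $b_{il}=1$, taken to be $0$ if there is none.

The array is nondecreasing in these bits. We regard each bit as a ligand with rate $r_{il}$ and field $z_i$. This preserves $s$ and $\kappa$. It also preserves $\beta$, because it is optimal to divide $m_i$ in proportion to the $r_{il}$. We may thus assume that the odor is a vector $\boldsymbol b$ of bits.

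A receptor that is always active can be replaced by one that is always silent. Hence we may also assume that each event $F_n=\{a_n=0\}$ is nonempty.

### C. Fluctuations of the total activity

Set

$$\sigma_n=2a_n-1,\qquad T=N^{-1/2}\sum_n\sigma_n,\qquad V=\mathbb ET^2.$$

For uniformly distributed patterns, $e^{xT}$ has mean at most $e^{x^2/2}$. Averaging over a Gaussian $x$ shows that $e^{\theta T^2}$ has mean at most $(1-2\theta)^{-1/2}$ for $0\le\theta<\frac12$. The variational formula for relative entropy then gives $\Delta\ge\theta V+\frac12\ln(1-2\theta)$. Optimizing over $\theta$, we obtain

$$\Delta\ge g(V). \tag{S3}$$

We next bound $V$ from below. Define

$$u_n=P(F_n\mid\boldsymbol z),\qquad\mu_n=\mathbb E[\sigma_n\mid\boldsymbol z]=1-2u_n,\qquad\delta=\frac1N\sum_n\mathbb E|\mu_n|.$$

For each $\boldsymbol z$, apply Theorem 2 with rates $r_i(\boldsymbol z)$ and write $A_n=A(F_n)$. Set

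$$w_n=\min(1,2u_n),\qquad y=\sum_nw_n\mathbf 1_{A_n},\qquad m_i=\mathbb E\int_{\mathcal X_i}y.$$

We have $w_n\ln(1/u_n)\ge\ln2-|\mu_n|$. For $u_n\ge\frac12$, this follows from $\ln(1+x)\le x$. For $u_n<\frac12$, the left side is at least $(1-\mu_n)\ln2$. Eq. 7 thus gives

$$\sum_im_i\ge N(\ln2-\delta). \tag{S4}$$

*Variance at fixed field.* Eqs. 7 and 8 imply

$$\operatorname{cov}(\sigma_n,\sigma_{n'}\mid\boldsymbol z)\ge4u_nu_{n'}\big(e^{|A_n\cap A_{n'}|}-1\big)\ge w_nw_{n'}|A_n\cap A_{n'}|. \tag{S5}$$

Any numbers $y_n\in[0,1]$ satisfy $\sum_{n\ne n'}y_ny_{n'}\ge\Theta(\sum_ny_n)$. Indeed, the left side equals $\mathbb E\,\Theta(k)$ for a sum $k$ of independent bits with means $y_n$. We apply this with $y_n=w_n\mathbf 1_{A_n}$, add the variances $1-\mu_n^2\ge1-|\mu_n|$, and use Jensen's inequality with $\mathbb E|\mathcal X_i|=r_i$. This gives

$$N\,\mathbb E\operatorname{var}(T\mid\boldsymbol z)\ge N(1-\delta)+\sum_ir_i\Theta(m_i/r_i). \tag{S6}$$

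*Variance caused by the field.* Differentiation and Eq. 9 give

$$\partial_{z_i}\mu_n=2r_i(\boldsymbol z)\big[u_n-P(F_n\mid b_i=1,\boldsymbol z)\big]\ge w_n|A_n\cap\mathcal X_i|. \tag{S7}$$

For a smooth function $f(\boldsymbol z)$ with bounded gradient, Gaussian integration by parts and the Cauchy–Schwarz inequality yield $\operatorname{var}f\ge(\mathbb E\nabla f)^T\Gamma\,\mathbb E\nabla f$. We take $f=\sum_n\mu_n$, for which $\mathbb E\,\partial_{z_i}f\ge m_i$. Since the entries of $\Gamma$ are nonnegative,

$$N\operatorname{var}\mathbb E[T\mid\boldsymbol z]\ge\boldsymbol m^T\Gamma\boldsymbol m.$$

Adding Eq. S6, and using Eq. S4 with the bound on the slope of $Q^*$, we find

$$V\ge1-\delta+Q(\boldsymbol m)/N\ge\beta-C\beta\delta. \tag{S8}$$

### D. Balance of the receptors

It remains to bound $\delta$. Subadditivity of entropy and Pinsker's inequality give $\sum_n(\mathbb E\mu_n)^2\le2\Delta$.

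To control the dependence on $\boldsymbol z$, let $p_i(\boldsymbol z)=1-e^{-r_i(\boldsymbol z)}$ and consider

$$\Psi=\sum_i\partial_{z_i}\ln P(\boldsymbol b\mid\boldsymbol z)=\sum_ir_i(\boldsymbol z)\Big(\frac{b_i}{p_i(\boldsymbol z)}-1\Big).$$

Given $\boldsymbol z$, the terms are independent and centered. A term with rate $r$ has variance $r^2/(e^r-1)\le r$. Hence $\mathbb E\Psi^2\le s$, and

$$\mathbb E\sum_{n,i}\partial_{z_i}\mu_n=\sqrt N\,\mathbb E[T\Psi]\le\sqrt{NVs}. \tag{S9}$$

The Maurey–Pisier inequality [16] states that $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\;\mathbb E(\nabla f^T\Gamma\nabla f)^{1/2}$. For $f=\mu_n$, the gradient is nonnegative, so the last square root is at most $\sqrt{\kappa/s}\sum_i\partial_{z_i}\mu_n$. Summing over $n$ gives

$$\delta\le\sqrt{2\Delta/N}+\sqrt{\pi\kappa V/(2N)}.$$

If $\Delta\ge g(\beta)$, there is nothing to prove. Otherwise, $2\Delta\le\beta$, and $V<\beta$ by Eq. S3. Thus $\delta\le C\sqrt{\beta/N}$. Eqs. S3 and S8 and the convexity of $g$ now give

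$$\Delta\ge g(\beta)-C\beta\,g'(\beta)\sqrt{\beta/N}.$$

Finally, $g'(\beta)\sqrt{\beta/N}\le\frac12\sqrt{(\beta-1)/N}\le C/\sqrt s$ by Eq. S2. ∎

## S3. Information of random binary arrays

Let $d_i$ be independent random nonnegative integers. Ligand $i$ is connected to the set $S_i$ of receptors obtained in $d_i$ uniform draws with replacement. We write $\mathcal S$ for the collection of all $d_i$ and $S_i$, and set $m_i=r_i\mathbb Ed_i$.

**Proposition.** *Let $N,s\to\infty$, and suppose that*

$$\sum_im_i=N\ln2,\qquad\mathbb Ed_i^4\le C\gamma^3\,\mathbb Ed_i,\qquad\rho:=\sum_ir_i^2\,\mathbb E\,23^{d_i}\to0. \tag{S10}$$

*Then the mean loss is $g(\hat\beta)+o(\gamma)$, where*

$$\hat\beta=1+\frac1N\Big[\sum_ir_i\,\mathbb E\,d_i(d_i-1)+\boldsymbol m^T\Gamma\boldsymbol m\Big].$$

The mean loss equals $\bar\Delta+I(\boldsymbol a;\mathcal S)$, where $\bar\Delta$ is the loss of the output distribution averaged over $\mathcal S$. Subsections A and B compute the first term, and Subsection C bounds the second. We repeatedly use $\gamma/N\to0$.

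### A. Total activity

Let $b_i=\mathbf 1[c_i>0]$ and $B=\sum_id_ib_i$. Given $B$, the active receptors are the occupied cells when $B$ balls are thrown uniformly into $N$ cells. Let $M$ be their number, so that $T=(2M-N)/\sqrt N$.

Set $v=\sum_ir_i\mathbb Ed_i^2$ and

$$\tau^2=v+\boldsymbol m^T\Gamma\boldsymbol m=N(\hat\beta-1+\ln2).$$

Hölder's inequality and Eq. S10 give $v\le C\gamma N$. Conversely, $v\ge\max\{N\ln2,(N\ln2)^2/s\}$. Thus $v$ and $\tau^2$ are of order $\gamma N$, and $\hat\beta$ is of order $\gamma$.

By Minkowski's inequality, every weighted average of the $e^{z_i}$, or of the $e^{2z_i}$, is $1+O(s^{-1/2})$ in $L^4$. Also, $e^{z_i}=1+(z_i-\mathbb Ez_i)+O(1/s)$ in $L^4$. Define $\rho(\boldsymbol z)$ like $\rho$, but with rates $r_i(\boldsymbol z)$. Replacing $p_i(\boldsymbol z)$ by $r_i(\boldsymbol z)$ and dropping terms quadratic in these quantities changes the conditional mean and variance of $B$ by $O(\rho(\boldsymbol z))$. Hence, with errors in $L^4$,

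$$\mathbb E[B\mid\boldsymbol z]=N\ln2+\boldsymbol m\cdot(\boldsymbol z-\mathbb E\boldsymbol z)+O(\gamma),\qquad\operatorname{var}(B\mid\boldsymbol z)=v(1+o(1)).$$

The conditional fourth central moments of the summands of $B$ add up to $O(\gamma^3N)=o(v^2)$ in expectation. Lyapunov's theorem thus applies conditionally on $\boldsymbol z$. Since $\gamma=o(\tau)$, the variable $(B-N\ln2)/\tau$ is asymptotically standard normal. Its fourth moment is bounded by the same estimates.

In particular, $x=B/N$ tends to $\ln2$ in probability, and

$$P\big(x\notin[\tfrac12,1]\big)=O(\gamma^2/N^2). \tag{S11}$$

One given cell is empty with probability $(1-1/N)^B$, and two are empty with probability $(1-2/N)^B$. It follows that

$$\mathbb E[T\mid B]=\sqrt N(1-2e^{-x})+O(N^{-1/2}),\qquad\operatorname{var}(T\mid B)=4\big[e^{-x}-(1+x)e^{-2x}\big]+O(1/N).$$

The first estimate is uniform in $x\ge0$, and the second is uniform in $x\in[\frac12,1]$. The function $1-2e^{-x}$ is Lipschitz and vanishes with slope one at $x=\ln2$. At this point, the limiting conditional variance is $1-\ln2$.

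We use two classical facts.

* The number of empty cells is distributed as a sum of independent Bernoulli variables [17].
* If such a sum has variance $\varsigma^2$, its point probabilities differ from the normal density with the same mean and variance by at most $C/\varsigma^2$, uniformly. This is Platonov's bound, see Ref. [18].

By the first fact, $T-\mathbb E[T\mid B]$ has a bounded fourth moment and is conditionally asymptotically normal with variance $1-\ln2$. Combining the estimates, $T/\hat\beta^{1/2}$ is asymptotically standard normal, and

$$\mathbb ET^4=O(\gamma^2),\qquad\mathbb ET^2=\hat\beta+o(\gamma). \tag{S12}$$

### B. Entropy of the averaged output

Eqs. S3 and S12 give $\bar\Delta\ge g(\hat\beta)-o(\gamma)$. For the opposite bound, Stirling's formula yields

$$2^{-N}\binom Nk\ge\sqrt{\frac2{\pi N}}\exp\Big(-\frac{t^2}2-C\,\frac{1+t^4}N\Big),\qquad t=\frac{2k-N}{\sqrt N},$$

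when $|t|\le\sqrt N/2$. For the other $k\in\{0,\dots,N\}$, the inequality holds for large $C$, because its left side is at least $2^{-N}$.

Given $M$, all patterns are equally likely. With $f(t)=\frac12\sqrt N\,P(T=t)$, we obtain

$$\bar\Delta\le\mathbb E\ln\big(\sqrt{2\pi}f(T)\big)+\tfrac12\hat\beta+o(\gamma). \tag{S13}$$

Let $\varphi_w$ be the centered normal density with variance $w$. The second classical fact and Eq. S11 give, uniformly over the lattice values of $t$,

$$f(t)=\mathbb E\Big[\varphi_{\operatorname{var}(T|B)}\big(t-\mathbb E[T\mid B]\big);\ x\in[\tfrac12,1]\Big]+O\big(N^{-1/2}+\gamma^2N^{-3/2}\big).$$

Passing to subsequences, it suffices to consider two cases.

If $\hat\beta\to\infty$, then $f\le C\sqrt\gamma$. Eq. S13 gives $\bar\Delta\le\hat\beta/2+o(\gamma)=g(\hat\beta)+o(\gamma)$.

If $\hat\beta\to\beta_0<\infty$, then $f\to\varphi_{\beta_0}$ uniformly. This follows from weak convergence, since the Gaussian kernels are uniformly bounded and uniformly Lipschitz in their mean and variance. Let $Z$ be centered normal with variance $\beta_0$. For every $\epsilon>0$, the first term in Eq. S13 has upper limit at most $\mathbb E\ln[\sqrt{2\pi}(\varphi_{\beta_0}(Z)+\epsilon)]$. As $\epsilon\to0$, this tends to $-\frac12-\frac12\ln\beta_0$.

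In both cases, $\bar\Delta=g(\hat\beta)+o(\gamma)$.

### C. Finite number of ligands

Since $\mathcal S$ and $\boldsymbol z$ are independent, $I(\boldsymbol a;\mathcal S)\le I(\boldsymbol a;\mathcal S\mid\boldsymbol z)$. The event $\rho(\boldsymbol z)>2\rho$ has probability $O(s^{-2})$ and thus contributes $O(N/s^2)=o(\gamma)$. We fix any other $\boldsymbol z$ and condition on it throughout this subsection. For small $\rho$, all $r_i(\boldsymbol z)$ are at most one.

We identify patterns with sets of active receptors and write $S_J=\bigcup_{i\in J}S_i$. Let $\pi_k$ be the probability, averaged over $\mathcal S$, of one given pattern of size $k$. Let $X$ be the set of ligands present, so that $\boldsymbol a=S_X$, and let $X'$ be an independent copy of $X$.

Denote by $\mathcal H$ the set $X$ together with the $d_i$ and $S_i$ for $i\in X$. Jensen's inequality over the remaining columns gives

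$$\mathbb E\big[\ln P(\boldsymbol a\mid\mathcal S)\,\big|\,\mathcal H\big]\le\ln P(S_{X'}=\boldsymbol a\mid\mathcal H).$$

Decompose $X'=J\cup J'$, where $J\subseteq X$ and $J'\cap X=\emptyset$. Since $e^r-1\le2r$ for $r\le1$,

$$P(X'=J\cup J')\le P(X'=J')\prod_{i\in J}2r_i(\boldsymbol z).$$

The equality $S_{X'}=\boldsymbol a$ requires $S_{J'}=\boldsymbol a\setminus R$ for some $R\subseteq S_J$. The columns in $J'$ are independent of $\mathcal H$. Summing over $J'$ therefore gives

$$\frac{P(S_{X'}=\boldsymbol a\mid\mathcal H)}{\pi_M}\le1+\sum_{\emptyset\ne J\subseteq X}\ \prod_{i\in J}2r_i(\boldsymbol z)\sum_{R\subseteq S_J}\frac{\pi_{M-|R|}}{\pi_M}. \tag{S14}$$

Define

$$\Lambda=\mathbf 1[M\ge N/4]\sum_{t=0}^M(8e)^{-t}\frac{\pi_{M-t}}{\pi_M},\qquad W=2\sum_{i\in X}r_i(\boldsymbol z)\,23^{d_i}.$$

For $k\ge N/4$ and $t\le k$, we have $\binom Nk/\binom N{k-t}\le(eN/k)^t\le(4e)^t$. Since $P(M=k)=\binom Nk\pi_k$, this implies $\mathbb E\Lambda\le\sum_t2^{-t}=2$. Moreover, $\mathbb EW\le4\rho$.

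On the event $M\ge N/4$, the innermost sum in Eq. S14 is at most

$$\Lambda(1+8e)^{|S_J|}\le\Lambda\prod_{i\in J}23^{d_i}.$$

The right side of Eq. S14 is then at most $1+\Lambda(e^W-1)\le e^W(1+\Lambda W)$, whose logarithm is at most $W+\sqrt{\Lambda W}$. This event thus contributes at most $4\rho+\sqrt{8\rho}=o(1)$ to the mutual information.

Let $q=P(M<N/4\mid\boldsymbol z)$. The remaining event contributes at most

$$\mathbb E\big[\ln(1/\pi_M);\,M<N/4\big]\le q\ln(2^N/q)\le qN+\sqrt q.$$

By Eq. S12, the average of $q$ over $\boldsymbol z$ is $O(\gamma^2/N^2)$, so this contribution is $o(\gamma)$. The proposition follows. ∎

### D. Optimal and independent entries

*Proof of Theorem 1(ii).* Every minimizer obeys $d_i^*\le1+(1+\kappa)D$. To see this, choose $j$ with $d_j^*\le D$ and move mass from $m_i$ to $m_j$. The right slope of $\Theta$ at $d$ is at most $2d$, its left slope is at least $2(d-1)$, and all entries of $\Gamma\boldsymbol m$ lie in $[0,\kappa D]$. Thus $Q$ changes at a rate of at most $2D+2\kappa D-2(d_i^*-1)$, which would be negative if the bound failed.

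The rounded values therefore satisfy $d_i\le2+(1+\kappa)D$. Since $\ln2\,\ln23<3$, Eq. 4 implies Eq. S10. Rounding gives $\mathbb E\,d_i(d_i-1)=\Theta(d_i^*)$, so $\hat\beta=\beta$. The proposition, Eq. S2, and part (i) give the claim. ∎

*Proof of Corollary 4.* Let the $d_i$ be Poisson variables with mean $D$. The matrix entries are then independent with mean $1-e^{-D/N}=1-2^{-1/s}$. Eq. S10 holds because $D$ is bounded, and $\hat\beta=1+D\ln2$.

By Eq. 6, $\hat\beta-\beta\le\ln2$. Since $g'\le\frac12$, the excess loss is at most $\frac12\ln2+o(1)$ nats, or $\frac12+o(1)$ bits. Both inequalities become equalities in the limit $D\to\infty$. ∎

## S4. Structure of optimal arrays

We prove Theorem 3. Let $K=\lfloor D\rfloor$. Constants may now depend on the bound on $D$. We discretize as in Sec. S2B, so finely that $\Delta$ and all probabilities $P(F_n\mid c_i>0)$ change by $o(1)$. In Subsections A and B, the index $i$ labels bits.

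### A. Almost every point is covered $K$ times

By Theorem 1(i), the array without receptor $n$ has loss at least $g(\beta)-o(1)$. Adding the receptor raises the loss by at least $\mu_n^2/2$. Hence $u_n\to\frac12$ uniformly in $n$. Eq. S3 also gives $V\le\beta+o(1)$.

Let $k=\sum_n\mathbf 1_{A_n}$. Eqs. 7 and S5 yield

$$\int k=sD+o(s),\qquad\int k(k-1)\le s\Theta(D)+o(s).$$

Since $\Theta(D)=2KD-K(K+1)$, it follows that $\int(k-K)(k-K-1)\le o(s)$. The integrand is nonnegative, and it is at least two where $k<K$. Thus

$$|\{k<K\}|=o(s), \tag{S15}$$

uniformly over the order of the bits used in Sec. S1.

### B. Bits that are revealed early

Fix $\epsilon,\eta,\theta\in(0,\frac14)$, and order the bits by independent uniform times $t_i\in[0,1]$. Call a pair $(n,i)$ *weak* if $P(F_n\mid b_i=1)>\epsilon$. We show that weak pairs rarely produce the event

$$E_{ni}=\big\{t_i\le\eta,\ \ \ell_i^{F_n}>(1-\epsilon/2)r_i\big\}.$$

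Write

$$Z=P(F_n\mid b_{<i}),\qquad Z'=P(F_n\mid b_{<i},b_i=1),\qquad x_{ni}=u_n-P(F_n\mid b_i=1).$$

Eqs. S7 and S9 give $\sum_{n,i}r_ix_{ni}\le Cs$. In Sec. S1, the preceding bits are drawn from $P(\cdot\mid F_n)$, whose density with respect to $P$ is at most three for large $s$. Evaluated at these bits, $q_i^{F_n}/p_i=Z'/Z$. By Eq. S1, the event $E_{ni}$ therefore requires $Z'<\epsilon Z/2$.

We also use the following consequence of the orthogonal expansion on a product space. If a random set $J$, independent of $\boldsymbol b$, contains each bit with probability at most $\eta$, then

$$\mathbb E_J\operatorname{var}\mathbb E[f\mid b_J]\le\eta\operatorname{var}f. \tag{S16}$$

*The case $Z\ge\theta$.* Here $E_{ni}$ requires both $Z-Z'\ge\theta/2$ and $Z'<\epsilon/2$. Condition on $t_i\le\eta$. The difference $Z-Z'$ is the conditional probability that setting $b_i=1$ activates the silent receptor, an event of probability $x_{ni}$. By Eq. S16, its variance under $P$ is at most $\eta x_{ni}$. Likewise, the variance of $Z'$ is at most $\eta$.

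If $x_{ni}\le\theta/4$, Chebyshev's inequality bounds the probability of the first requirement by $16\eta x_{ni}/\theta^2$. Otherwise, for a weak pair, it bounds the probability of the second by $4\eta/\epsilon^2\le16\eta x_{ni}/(\theta\epsilon^2)$. Hence

$$\sum_{\text{weak }(n,i)}r_i\,P(E_{ni},\,Z\ge\theta)\le\frac{C\eta^2s}{\theta^2\epsilon^2}. \tag{S17}$$

*The case $Z<\theta$.* On $E_{ni}$, we have $r_i\le2\ell_i^{F_n}$. Stop when the conditional probability of $F_n$ first falls below $\theta$, and call its value $Z_*$. Under $P$, this happens by time $\eta$ with probability at most $C\eta$, by Doob's inequality and Eq. S16.

Under $P(\cdot\mid F_n)$, the stopped history has density $Z_*/u_n$. By the chain rule, the expected sum of all later costs is $\ln(1/Z_*)$. Since $Z_*\ln(1/Z_*)\le\theta\ln(1/\theta)$, summing over receptors gives

$$\sum_{n,i}r_i\,P(E_{ni},\,Z<\theta)\le C\eta s\,\theta\ln(1/\theta). \tag{S18}$$

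Call a bit *bad* if fewer than $K$ of its pairs are not weak, and let $s_{\rm bad}$ be the total rate of bad bits. Consider the points $(\boldsymbol U,i,h)$ with $i$ bad, $t_i\le\eta$, and $h>(1-\epsilon/2)r_i$. Their expected measure is $\epsilon\eta s_{\rm bad}/2$. At each of them, either $k<K$ or some weak pair has $E_{ni}$. Eqs. S15, S17, and S18 thus give

$$\limsup\frac{s_{\rm bad}}s\le\frac C\epsilon\Big(\frac{\eta}{\theta^2\epsilon^2}+\theta\ln\frac1\theta\Big).$$

Letting $\eta\to0$ and then $\theta\to0$ shows that $s_{\rm bad}=o(s)$.

### C. Decisive ligands

By Markov's inequality, every ligand $i$ outside a set of total rate $o(s)$ has bad bits of total rate at most $\epsilon r_i$. Take the lowest bit $l$ of such a ligand that is not bad, and $K$ receptors with $P(F_n\mid b_{il}=1)\le\epsilon$. By monotonicity, the same bound holds for all higher bits of the ligand.

A union bound gives $P(F_n,\,c_i>0)\le2\epsilon r_i$. Since $\max_ir_i\to0$, the ligand is $3\epsilon$-decisive for these receptors when $s$ is large, also before discretization. Letting $\varepsilon=3\epsilon$ tend to zero sufficiently slowly proves (i).

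For (ii), let $\varrho_n$ be the total rate of the ligands that are $\varepsilon$-decisive for receptor $n$. Any subset of them with total rate $x$ satisfies $u_n\le e^{-x}+\varepsilon x$. Choosing $x=\min(\varrho_n,1)+o(1)$ shows that $\varrho_n\le\ln2+o(1)$, uniformly in $n$.

The binary receptor is active while $a_n=0$ with probability at most $\varepsilon\varrho_n$. The two receptors therefore disagree with probability at most

$$e^{-\varrho_n}-u_n+2\varepsilon\varrho_n\le\frac12\Big(1-\frac{\varrho_n}{\ln2}\Big)+o(1),$$

where we used the convexity of $e^{-x}$. By (i), $\sum_n\varrho_n\ge Ks-o(s)$. Averaging over $n$ proves (ii). ∎

## S5. Receptors with multiple output levels

We prove Theorem 5, numbering the levels $0,\dots,L-1$.

*Necessity.* Suppose that $\Delta\to0$. Discretize as in Sec. S2B and let $F_n=\{a_n=0\}$. Then $P(F_n)\to1/L$ uniformly in $n$. Define

$$T=\frac{L}{\sqrt{N(L-1)}}\sum_n\Big(\mathbf 1_{F_n}-\frac1L\Big).$$

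For uniformly distributed patterns, $T$ has unit variance and is sub-Gaussian, uniformly in $N$, by Hoeffding's inequality. The mean of $e^{\theta T^2}$ is thus at most $1+\theta+C_L\theta^2$ for small $\theta>0$. The variational formula gives $\theta\,\mathbb ET^2\le\Delta+\theta+C_L\theta^2$, so $\limsup\mathbb ET^2\le1$.

On the other hand, apply Theorem 2 and set $k=\sum_n\mathbf 1_{A(F_n)}$. Since $k(k-1)\ge2(k-1)$,

$$\mathbb ET^2\ge1-o(1)+\frac{1-o(1)}{N(L-1)}\int k(k-1),\qquad\int k(k-1)\ge2\big(N\ln L-s-o(N)\big).$$

If $N\ln L\ge(1+\eta)s$ along a subsequence for some $\eta>0$, then $\mathbb ET^2$ stays bounded away from one. This is a contradiction.

*Sufficiency.* Lay the ligands end to end as intervals of lengths $r_i$ in $[0,s]$. Give each receptor its own segment of length $\ln L$. Divide this segment into pieces of lengths $\ln[(l+1)/l]$ for $l=1,\dots,L-1$, and assign each ligand to the piece, if any, that contains its left endpoint.

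A receptor reports the largest $l$ whose piece has a ligand present, and reports $0$ if there is none. These receptors are nondecreasing and independent. If the total rates of the pieces equaled their lengths, we would have $P(a_n\le l)=(l+1)/L$.

The discrepancy for each piece is bounded by the rates of the ligands that straddle its ends. Since $\max_ir_i\to0$, each ligand eventually straddles at most one end. Bounding relative entropy by the $\chi^2$ divergence and summing over receptors gives $\Delta\le C_L\sum_ir_i^2\to0$. ∎
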